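\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{remark}{\hskip 1em Remark}
\newtheorem{definition}{\hskip 1em Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\begin{document}
\title{Identification over AWGN Channels with Limited Randomness: From Deterministic Codes to the Second-Order Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest number $N$ of messages that can be identified over the additive white Gaussian noise (AWGN) channel when each encoder randomizes over at most $M$ codewords. The error probabilities $\varepsilon,\delta>0$ are fixed with $\varepsilon+\delta<1$, the blocklength is $n$, and the energy $E$ tends to infinity with $E/n$ bounded. Let $p$ be the limiting error probability of optimal transmission codes of size $M$. If $p<\varepsilon+\delta$ and $M\to\infty$, we prove that
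\[
\log N\sim\theta M\,\frac n2\log E,\qquad
\theta=\min\Big\{\frac{\delta}{1-\varepsilon},\ \frac{\varepsilon+\delta-p}{1-p}\Big\}.
\]
For fixed $M$ the formula holds with $\lceil\theta M\rceil$ in place of $\theta M$, provided that $\theta M$ is not an integer. This determines the message length $\log N$ itself, rather than its logarithm, and joins deterministic and randomized identification in one formula. For unlimited randomness we deduce $\log\log N$ up to $o(\sqrt E)$, with non-vanishing type-II error and arbitrarily large bandwidth. For discrete memoryless channels we find a single-letter formula for the asymptotics of $\log N$ when $M\to\infty$ at a rate strictly below capacity.
\end{abstract}

\begin{IEEEkeywords}
randomized identification, deterministic identification, AWGN channels, limited randomness, channel resolvability, quantization.
\end{IEEEkeywords}

\section{Introduction}
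In many event-driven systems a receiver needs to learn only whether one particular message was sent; see \cite{survey} for applications. Ahlswede and Dueck \cite{AD} showed that, with randomized encoders, the number of messages that can be identified in this sense is doubly exponential in the blocklength, with the Shannon capacity as the rate. Han and Verd\'u \cite{HV92,HV93} proved the strong converse and introduced channel resolvability. Steinberg \cite{St} and Hayashi \cite{Ha} refined their method. Han \cite{Han} and Burnashev \cite{Bu} treated Gaussian channels, and Burnashev found that the identification capacity becomes infinite when the bandwidth is unconstrained. For vanishing type-II error, the second-order term was obtained by Watanabe \cite{Wa} for discrete memoryless channels (DMCs) and by Liu, Li, Zhang, Wang, Yan and Ma \cite{Liu} for the AWGN channel. The latter authors pose the case of non-vanishing type-II error as an open problem.

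Deterministic encoders lead to a different scale. Over a DMC the message length $\log N$ is linear in $n$ \cite{AC,SPBD}. Over Gaussian channels it has order $n\log n$ \cite{fading}. The coefficient remained open until Colomer, Deppe, Boche and Winter \cite{CDBW}, improving on \cite{galaxy}, proved that it equals $1/2$. Huffmann and Boche \cite{HB} treat more general Gaussian noise.

Between these two theories lies the question of how much a given amount of randomness is worth. The converse in \cite{Liu} suggests a precise form of it. That proof replaces each encoder by an $M$-type on a quantized power shell with $m_n$ points and concludes that $\log N\le M\log m_n$, where $\log m_n$ has order $n^2$. On the other side, a code whose words are taken from one transmission code, as in \cite{AD,VW}, has $\log N=O(Mn)$. Such estimates suffice on the scale of $\log\log N$, as do the related tradeoffs in communication complexity \cite{CG}. They do not give the length of the message.

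We determine this length. Throughout, $\varepsilon,\delta>0$ are fixed with $\varepsilon+\delta<1$, and the energy $E$ tends to infinity with $E/n$ bounded. The contributions are the following.
\begin{enumerate}
\item We find $\log N$ up to a factor $1+o(1)$ when each encoder uses at most $M$ codewords and the transmission error probability $p$ associated with $M$ is below $\varepsilon+\delta$ (Theorem~\ref{th1}). The only exception is a constant $M$ at which the answer jumps. The range extends from $M=1$ into the second-order window around the capacity, where the formula changes at $p=\varepsilon$.
\item For larger or unlimited $M$ we find $\log\log N$ up to $o(\sqrt E)$ (Theorem~\ref{th2}). This gives the second-order term asked for in \cite{Liu}, and shows how fast the capacity diverges with the bandwidth.
\item For every DMC we find $\log N$ up to a factor $1+o(1)$ when $M\to\infty$ and $\frac1n\log M$ converges to a number below capacity (Theorem~\ref{th3}).
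\end{enumerate}

Section II collects the definitions and tools. Section III proves the results for the AWGN channel, Section IV treats DMCs, and Section V concludes. Table~\ref{tab} compares the Gaussian results with earlier work.

\begin{table}[ht]
\caption{Identification over the AWGN channel at a fixed signal-to-noise ratio $P$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
 & Setting & Result\\
\hline
Han \cite{Han}, Burnashev \cite{Bu} & $M=\infty$ & $\log\log N\sim nC(P)$\\
Liu et al.\ \cite{Liu} & $M=\infty$, $\delta\to0$ & $\log\log N=nC(P)+\sqrt{nV(P)}\,\Phi^{-1}(\varepsilon)+O(\log n)$\\
Colomer et al.\ \cite{CDBW} & $M=1$ & $\log N\sim\frac12n\log n$\\
Theorem~\ref{th1} & $M$ fixed, $\theta M\notin\mathbb Z$ & $\log N\sim\frac12\lceil\theta M\rceil\,n\log n$\\
Theorem~\ref{th1} & $M\to\infty$, $p<\varepsilon+\delta$ & $\log N\sim\frac12\theta M\,n\log n$\\
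Theorem~\ref{th2} & $M=\infty$, $\delta$ fixed & $\log\log N=nC(P)+\sqrt{nV(P)}\,\Phi^{-1}(\varepsilon+\delta)+o(\sqrt n)$\\
\hline
\end{tabular}
\end{table}

\textit{Notation Conventions:} Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. The total variation norm of a signed measure is $\|\cdot\|_1$. The standard normal distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution. We write $O_{\mathrm P}(a_n)$ for a random variable whose ratio to $a_n$ is bounded in probability. For a channel $W$, the output law under input $x$ is $W_x$, and $\nu W=\int W_x\,\nu(dx)$. An $M$-type is a distribution whose probabilities are multiples of $1/M$.

\section{Background}
\subsection{Identification via Channels}
For the AWGN channel, $W_x$ is the normal law with mean $x$ and identity covariance, in whichever dimension $x$ lies. The permitted inputs are the $x\in\R^n$ with $\|x\|^2\le E$. The energy $E$ and the signal-to-noise ratio $P=E/n$ may depend on $n$. We assume only that
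\begin{equation}\label{regime}
E\to\infty,\qquad P=O(1).
\end{equation}
This includes fixed $P$ and the wideband regime $P\to0$. Put
\[
C(P)=\tfrac12\log(1+P),\qquad V(P)=\frac{P(P+2)}{2(1+P)^2},\qquad c(t)=nC(t/n),\qquad \sigma=\sqrt{nV(P)}.
\]
Under \eqref{regime}, $c(E)$ has order $E$ and $\sigma$ has order $\sqrt E$.

\begin{definition}
An $(n,N,\varepsilon,\delta)$-ID code is a family $(Q_i,\mathcal D_i)_{i=1}^N$ of distributions on the permitted inputs and measurable sets of outputs such that
\[
Q_iW(\mathcal D_i)\ge1-\varepsilon,\qquad Q_jW(\mathcal D_i)\le\delta\quad(j\ne i).
\]
We denote by $N_M^*(\varepsilon,\delta)$ the largest $N$ for which such a code exists with every $Q_i$ supported on at most $M$ points. The value $M=\infty$ means that there is no restriction.
\end{definition}

An encoder driven by $\log_2M$ fair bits is an $M$-type, and so meets the restriction. Our Gaussian converse allows arbitrary weights, while our Gaussian codes use $M$-types. Hence Theorem~\ref{th1} holds for either way of measuring randomness.

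\subsection{Channel Resolvability}
We use partial resolvability \cite{St} in the form given by Watanabe \cite[Lemma 3]{Wa}.

\begin{lemma}\label{soft}
Let $W$ have $q$ inputs, and let $Q_Y$ be a distribution with $W_x\ll Q_Y$ for all $x$. Let $W^0_x$ be the restriction of $W_x$ to $\{y:(dW_x/dQ_Y)(y)\le e^\gamma\}$. For every integer $M'\ge1$ there is a list of at most $(q+1)^{M'}$ measures such that each input measure $\nu$ of mass at most one satisfies
\[
\|\nu W^0-\tilde\nu W^0\|_1\le\sqrt{e^\gamma/M'}
\]
for some $\tilde\nu$ on the list.
\end{lemma}
\begin{proof}
Give the missing mass of $\nu$ to an extra letter with $W^0=0$, and let $\tilde\nu$ be the empirical measure of $M'$ independent samples. Each density $dW^0_x/dQ_Y$ has squared $L^2(Q_Y)$ norm at most $e^\gamma$. The expected squared $L^2(Q_Y)$ error is therefore at most $e^\gamma/M'$, and the $L^1$ error is at most the $L^2$ error.
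\end{proof}

\subsection{Quantization}
The converses in \cite{Han,Liu} quantize the input and count entire encoders. We shall count parts of encoders, in the spirit of Johnson's bound for constant-weight codes \cite{Jo}.

Fix $\zeta\in(0,1)$, an alphabet of $q$ letters, and $K\le\min\{q,M\}$. A \emph{$K$-sketch} is a measure of mass at most one, with at most $K$ atoms, whose weights are multiples of $\zeta/M$. The number of $K$-sketches is at most
\begin{equation}\label{sketch}
\binom qK\binom{K+\lfloor M/\zeta\rfloor}{K}\le\Big(\frac{eq}{K}\Big)^K2^{2M/\zeta}.
\end{equation}
If we restrict a distribution $Q$ to at most $K$ atoms and round the weights down, we obtain a $K$-sketch $\mu\le Q$. The rounding loses mass at most $\zeta$.

We also need estimates on spherical caps. For $\phi\le\pi/2$, a cap of angular radius $\phi$ on the unit sphere of $\R^d$ has normalized area at most $\sin^{d-1}\phi$, because it lies on the boundary of a convex body contained in a ball of radius $\sin\phi$. Following Shannon \cite{Sh}, we decode by angles. For a unit vector $v\in\R^d$ define
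\[
J_d(v,y)=\frac{d-1}2\log\Big(1+\frac{\ip vy_+^2}{\|y-\ip vy v\|^2}\Big).
\]
If $v$ is uniform on the unit sphere, then for all $y\neq0$, unit vectors $v_0$, $\gamma>0$ and $\alpha\le1$,
\begin{equation}\label{cap}
\Pr\{J_d(v,y)\ge\gamma\}\le e^{-\gamma},\qquad \Pr\{\|v-v_0\|\le\alpha\}\le\alpha^{d-1}.
\end{equation}
In particular, a maximal set of unit vectors with mutual distances at least $\alpha$ has at least $\alpha^{-(d-1)}$ elements.

\section{Identification over the AWGN Channel with Limited Randomness}
For a sequence of positive integers $M=M_n$, put
\[
p_n=\Phi\Big(\frac{\log M-nC(P)}{\sqrt{nV(P)}}\Big).
\]
This is the normal approximation to the error probability of an optimal transmission code with $M$ words \cite{PPV}. At any fixed rate below capacity, $p_n\to0$.

\begin{theorem}\label{th1}
Fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, and assume \eqref{regime}. Suppose that $p_n\to p<\varepsilon+\delta$, and let
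\[
\theta=\min\Big\{\frac{\delta}{1-\varepsilon},\ \frac{\varepsilon+\delta-p}{1-p}\Big\}.
\]
Then
\begin{equation}\label{main}
(1-o(1))\lceil\theta M\rceil\ \le\ \frac{\log N_M^*(\varepsilon,\delta)}{\frac n2\log E}\ \le\ (1+o(1))\big(\lfloor\theta M\rfloor+1\big).
\end{equation}
The lower bound is attained by $M$-type encoders. The two sides are asymptotically equal if $M\to\infty$, or if $M$ is fixed and $\theta M$ is not an integer.
\end{theorem}

Thus fewer than $(1-\varepsilon)/\delta$ codewords per message give no first-order gain over deterministic encoding. For large $M$ in the stated range, each additional random bit doubles the message length. The first term of the minimum applies when $p\le\varepsilon$. Beyond that point the factor $\theta$ decreases, and it reaches zero at $p=\varepsilon+\delta$. The next theorem shows that more randomness than this does not improve the second-order term.

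\begin{theorem}\label{th2}
Fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, and assume \eqref{regime}. If $M=\infty$, or if $\liminf p_n\ge\varepsilon+\delta$, then
\[
\log\log N_M^*(\varepsilon,\delta)=nC(P)+\sqrt{nV(P)}\,\Phi^{-1}(\varepsilon+\delta)+\log n+o(\sqrt E).
\]
\end{theorem}

\begin{remark}
For fixed $P$ the term $\log n$ is absorbed in the remainder, and we obtain the second-order term for non-vanishing $\delta$. In the wideband regime $\log n$ can dominate. Consider a continuous-time channel with power $S$, one-sided noise density $N_0$, duration $T$, and $n=\lfloor e^{BT}\rfloor$ signal dimensions, where $B>0$. Then $E=2ST/N_0$, and Theorem~\ref{th2} gives $T^{-1}\log\log N^*_\infty\to S/N_0+B$. This quantifies the infinite capacity found in \cite{Bu}.
\end{remark}

We first describe the construction. A natural attempt is to send the random seed with a transmission code and to superimpose a tag taken from a deterministic identification code. However, a tag of length $(1-o(1))\frac n2\log E$ needs energy $E^{1-o(1)}$, and treating it as noise reduces $\log M$ by far more than $\sigma$. We therefore let the tag carry part of the seed. The tag cannot be decoded, so each receiver searches only through its own tags. Lemma~\ref{spread} controls the false alarms of this search for all transmitted words at once. The remaining part of the seed is decoded with an erasure option \cite{Fo}. Because the tag has energy $o(E)$, this decoder absorbs essentially all of the channel dispersion. Its erasures are common to all messages and can be divided between the two kinds of error.

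\bigskip
\noindent\emph{Proof of achievability.} Fix an integer $k\ge1$ and a number $p'$ with $\max\{p,\varepsilon\}<p'<\varepsilon+\delta$. Fix $\eta\in(0,\varepsilon)$ so small that
\[
\theta'=\frac{\varepsilon+\delta-p'-2\eta}{1-p'}>0 .
\]
Then $\theta'<\theta$, and $\theta'$ can be made arbitrarily close to $\theta$. Let $t'=\Phi^{-1}(p')$, and choose $\tau>0$ with $\Phi(t'-3\tau)>p$. For large $n$ we have $\log M\le c(E)+(t'-3\tau)\sigma$. Define
\begin{gather*}
L=\log E,\qquad r=\sqrt E/L^2,\qquad \lambda=2e^{-L^2/8},\\
\gamma_1=c(E)-c(r^2)+t'\sigma,\qquad \gamma_2=c(r^2)-\tau\sigma,\qquad
M_2=\lfloor e^{\gamma_2-\tau\sigma}\rfloor,\qquad M_1=\lceil M/M_2\rceil .
\end{gather*}
The number $\lambda$ decays faster than every power of $E$. Since $c(r^2)\sim r^2/2$ and $\sigma\ll r^2\ll E$, the numbers $\gamma_1,\gamma_2,M_2$ tend to infinity, and
\begin{equation}\label{sizes}
\log M_2=o(E),\qquad M_2e^{-\gamma_2}\le e^{-\tau\sigma}=o(\lambda),\qquad M_1e^{-\gamma_1}\le e^{-\gamma_1}+2e^{-\tau\sigma}\to0 .
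\end{equation}
We need three lemmas.

\begin{lemma}\label{score}
Let $d\in\{n-1,n\}$ and $x=\sqrt A\,v+w\in\R^d$, where $v$ is a unit vector, $w\perp v$ and $\|w\|^2=B$. Suppose that $A\to\infty$, $B=o(E)$ and $A+B\le E$. If $Y$ has law $W_x$, then
\[
J_d(v,Y)=c(A+B)-c(B)+O_{\mathrm P}(\sqrt A).
\]
If also $A/E\to1$, then $\big(J_d(v,Y)-c(A+B)+c(B)\big)/\sigma\Rightarrow\mathcal N(0,1)$.
\end{lemma}
\begin{proof}
Put $m=d-1$ and $\kappa=A/(m+B)=O(1)$. We have $\ip vY=\sqrt A+Z_1$ with $Z_1$ standard normal. The part of $Y$ orthogonal to $v$ has squared norm $m+B+S$, where $S$ is independent of $Z_1$ and $S/\sqrt{2n}\Rightarrow\mathcal N(0,1)$, because $B=o(n)$. Since $A=O(n)$, the ratio in the definition of $J_d$ equals
\[
\kappa\Big(1+\frac{2Z_1}{\sqrt A}-\frac S{m+B}+O_{\mathrm P}(1/A)\Big).
\]
Using $m\kappa\le A$, we obtain
\[
J_d(v,Y)=\frac m2\log(1+\kappa)+\frac{m\kappa}{2(1+\kappa)}\Big(\frac{2Z_1}{\sqrt A}-\frac S{m+B}\Big)+O_{\mathrm P}(1).
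\]
The first term is $c(A+B)-c(B)+O(1)$, since $\frac m2\log(1+t/m)$ has bounded derivative in $m$ for $t=O(m)$. The second term is $O_{\mathrm P}(\sqrt A)$. If $A\sim E$, then $\kappa\sim P$, and the second term is asymptotically normal with variance equivalent to
\[
\Big(\frac{nP}{2(1+P)}\Big)^2\Big(\frac4{nP}+\frac2n\Big)=\sigma^2 .\qedhere
\]
\end{proof}

Call a finite set of points of norm $a$ in $\R^d$ a \emph{$(d,j,a)$-constellation} if each of its points $u$ has a set $\mathcal E(u)$ of at most $j$ unit vectors with the following property: for every other point $u'$, some $e\in\mathcal E(u)$ satisfies $|\ip{u-u'}e|\ge L$. A single point is a constellation with $j=0$. The next lemma uses the layering idea of deterministic identification codes \cite{galaxy,CDBW}. We give a proof because we need it for an arbitrary ratio of energy to dimension.

\begin{lemma}\label{layer}
Let $a\ge64L$, $a'=\sqrt{aL}$ and $\alpha=8\sqrt{L/a}$. Let $\mathcal V$ be a set of unit vectors in $\R^d$ with mutual distances at least $\alpha$. For each $v\in\mathcal V$, place an isometric copy $\mathcal A_v$ of a given $(d-1,j-1,a')$-constellation in the subspace $v^\perp$. Then
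\[
\big\{\sqrt{a^2-a'^2}\,v+w:\ v\in\mathcal V,\ w\in\mathcal A_v\big\}
\]
is a $(d,j,a)$-constellation, and different pairs $(v,w)$ give different points.
\end{lemma}
\begin{proof}
To the point $u$ given by $(v,w)$ assign $\mathcal E(u)=\{v\}\cup\mathcal E(w)$. Points with the same $v$ are separated by $\mathcal E(w)$. Let $u'$ be given by $(v',w')$ with $t=\|v-v'\|\ge\alpha$. Since $w\perp v$ and $w'\perp v'$,
\[
\ip{u-u'}v=\sqrt{a^2-a'^2}\,\frac{t^2}2-\ip{w'}{v-v'}\ge t\Big(\frac{at}4-a'\Big)\ge\alpha a'=8L .\qedhere
\]
\end{proof}

For $u\in\R^{n-1}$ and a unit vector $v\in\R^{n-1}$, let $g(u,v)=W_u\{y:J_{n-1}(v,y)\ge\gamma_2\}$. Call a tuple $(v_s)$ of unit vectors \emph{spread} if
\begin{equation}\label{eqspread}
\sum_s\min\{g(u,v_s),\lambda\}\le\frac1E\qquad\text{for every $u$ with }\|u\|^2\le E .
\end{equation}

\begin{lemma}\label{spread}
A tuple of $M_2$ independent uniform unit vectors is spread with probability tending to one.
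\end{lemma}
\begin{proof}
A union bound over a net of the ball would fail when $n$ is very large compared with $E$. Instead we describe $u$ by a few of the $v_s$, using the perceptron argument \cite{No} and sample compression \cite{LW}.

Let $\xi=E^{-3}$. Given $u$, let $R$ be the least multiple of $\xi$ with $R\ge\|u\|$. Start from $z=0$. While some $s$ has $|\ip{u-z}{v_s}|>\xi$, add $\pm\xi v_s$ to $z$, with the sign of this inner product, and project the result onto the centered ball of radius $R$. Each step reduces $\|u-z\|^2$ by at least $\xi^2$. After at most $E^7$ steps we therefore have
\begin{equation}\label{approx}
\|z\|\le\|u\|+\xi,\qquad |\ip{u-z}{v_s}|\le\xi\quad\text{for all }s .
\end{equation}
Call $R$, together with the sequence of indices and signs, the record of $u$. By \eqref{sizes}, for large $n$ the number of possible records is at most $E^4(2M_2+1)^{E^7}\le\exp(E^8)$.

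Fix a record and condition on the vectors that it names. This determines $z$. For the other indices, the variables $X_s=\min\{g(z,v_s)/\lambda,1\}$ are independent and lie in $[0,1]$. By \eqref{cap} and \eqref{sizes}, $\sum_s\mathbb EX_s\le M_2e^{-\gamma_2}/\lambda\le1/2$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives
\begin{equation}\label{chernoff}
\Pr\Big\{\sum_sX_s\ge T\Big\}\le e^{1-T}.
\end{equation}
Take $T=E^9$ and sum over the records. With probability tending to one, the vector $z$ produced by every record satisfies
\begin{equation}\label{zsum}
\sum_{s=1}^{M_2}\min\{g(z,v_s),\lambda\}\le(E^9+E^7)\lambda .
\end{equation}

It remains to pass from $z$ to $u$. We can write $g(u,v_s)=G(a,b)$, where $a=\ip u{v_s}$ and $b=(\|u\|^2-a^2)^{1/2}$. The function $G$ is nonincreasing in $b$, because a noncentral chi-square variable increases stochastically with its noncentrality. Let $(a',b')$ be the corresponding pair for $z$. By \eqref{approx}, $|a-a'|\le\xi$ and $b'^2\le b^2+5\sqrt E\,\xi$. Hence $b'\le b'':=b+\sqrt5E^{-5/4}$, and $(a',b'')$ is within distance $1/E$ of $(a,b)$ for large $n$.

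If two means are within distance $1/E$, the log-likelihood ratio of the first normal law to the second exceeds $2$ with probability at most $e^{-E^2/2}$ under the first. Consequently
\[
g(u,v_s)\le e^2G(a',b'')+e^{-E^2/2}\le e^2g(z,v_s)+e^{-E^2/2}.
\]
With \eqref{zsum}, the sum in \eqref{eqspread} is at most $e^2(E^9+E^7)\lambda+M_2e^{-E^2/2}$. This is below $1/E$ for large $n$.
\end{proof}

\step1 We construct the tags. Let $\alpha=8\sqrt{L/r}$, and draw $q_0=\lfloor(L\alpha)^{-(n-2)}\rfloor$ independent uniform unit vectors in $\R^{n-1}$. Call one of them crowded if another lies within distance $\alpha$. By \eqref{cap}, each is crowded with probability at most $L^{-(n-2)}$.

Choose $M_2$ indices from $\{1,\dots,q_0\}$ independently and uniformly. Since $\log M_2=o(n)$, with probability tending to one the indices are distinct and the chosen vectors are not crowded. By Lemma~\ref{spread}, they are also spread with probability tending to one. Fix a realization of the $q_0$ vectors for which all this has conditional probability at least $1/2$, and let $\mathcal V$ be the set of vectors that are not crowded. Then $|\mathcal V|\ge q_0/2$. Moreover, for each $\ell\le M_2$, at least half of the tuples in $\mathcal V^\ell$ are spread and have distinct entries.

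Apply Lemma~\ref{layer} $k$ times, starting from a single point. Layer $l=1,\dots,k$ has dimension $n-l$ and radius $r_l=L(r/L)^{2^{1-l}}$. Use $\mathcal V$ in the outermost layer $l=1$, and maximal separated sets in the others. Since $\log(r/L)\sim\frac12\log E$, the logarithm of the number of directions in layer $l$ is at least $(2^{-l}-o(1))\frac n2\log E$. We obtain an $(n-1,k,r)$-constellation $\mathcal A$ whose size $q$ satisfies
\begin{equation}\label{q}
\log q\ge(1-2^{-k}-o(1))\frac n2\log E .
\end{equation}
Let $v(u)\in\mathcal V$ be the outermost direction of $u\in\mathcal A$. Call a tuple in $\mathcal A^\ell$ \emph{good} if its outermost directions are distinct and spread. Every direction carries the same number of points, so at least half of the tuples are good for each $\ell\le M_2$.

For $u\in\mathcal A$ define
\[
\mathcal T_u=\big\{y\in\R^{n-1}:\ J_{n-1}(v(u),y)\ge\gamma_2,\ \ |\ip{y-u}e|<L/2\ \text{ for all }e\in\mathcal E(u)\big\}.
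\]
Under $W_u$ the law of $J_{n-1}(v(u),Y)$ does not depend on $u$. Apply Lemma~\ref{score} with $A=r^2-rL$ and $B=rL$. Both $c(B)\le rL/2$ and $\sqrt A\le r$ are $o(\sigma)$, so the first test is passed with probability tending to one. Each projection test fails with probability at most $\lambda$. If instead $u'\ne u$ is sent, passing all projection tests requires a particular noise component to exceed $L/2$ in absolute value. Thus, uniformly over distinct $u,u'\in\mathcal A$,
\begin{equation}\label{inner}
W_u(\mathcal T_u)=1-o(1),\qquad W_{u'}(\mathcal T_u)\le\min\{g(u',v(u)),\lambda\}.
\end{equation}

\step2 We construct the encoders. Split the seeds $\{1,\dots,M\}$ into $M_1$ nonempty groups of size at most $M_2$, and let $h(s)$ be the group of $s$. Call a word $\mathbf u=(u_1,\dots,u_M)\in\mathcal A^M$ good if its restriction to every group is good. There are at least $2^{-M}q^M$ good words.

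Draw independent uniform unit vectors $\bar v_1,\dots,\bar v_{M_1}\in\R^n$. Let $U_h$ be a linear isometry from $\R^{n-1}$ onto $\bar v_h^\perp$, chosen as a measurable function of $\bar v_h$. The encoder of $\mathbf u$ picks a uniform seed $s$ and sends
\[
x_s=\sqrt{E-r^2}\;\bar v_{h(s)}+U_{h(s)}u_s .
\]
This encoder is an $M$-type, and $\|x_s\|^2=E$.

Let $\mathcal S_h=\{y:J_n(\bar v_h,y)\ge\gamma_1\}$. The number $W_{x_s}(\mathcal S_{h(s)})$ is the same for all words and seeds. By Lemma~\ref{score} with $A=E-r^2$ and $B=r^2$,
\begin{equation}\label{outer}
W_{x_s}(\mathcal S_{h(s)})=1-p'+o(1).
\end{equation}
The probability that some wrong group passes its test is
\[
\omega(\mathbf u)=\frac1M\sum_sW_{x_s}\Big(\bigcup_{h\ne h(s)}\mathcal S_h\Big).
\]
Since $x_s$ is independent of $\bar v_h$ for $h\ne h(s)$, \eqref{cap} gives $\mathbb E\,\omega(\mathbf u)\le M_1e^{-\gamma_1}$. Fix the vectors $\bar v_h$ so that the average of $\omega$ over the good words obeys this bound. Call a good word \emph{admissible} if $\omega(\mathbf u)\le2M_1e^{-\gamma_1}$. There are at least $2^{-M-1}q^M$ admissible words, and $\omega=o(1)$ uniformly over them by \eqref{sizes}.

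\step3 We construct the decoders. Let $\mathcal F=\R^n\setminus\bigcup_h\mathcal S_h$ be the erasure region, and let $\beta=p'-\varepsilon+\eta\in(0,p')$. By Lyapunov's theorem \cite[Theorem 5.5]{Ru}, a finite vector of finite atomless measures has convex range. Only finitely many inputs $x$ can be sent, so there is a set $\mathcal F'\subset\mathcal F$ with $W_x(\mathcal F')=(\beta/p')W_x(\mathcal F)$ for all of them. Define
\[
\mathcal D(\mathbf u)=\mathcal F'\ \cup\ \bigcup_{s=1}^M\big\{y\in\mathcal S_{h(s)}:\ U_{h(s)}^{\mathsf T}y\in\mathcal T_{u_s}\big\}.
\]
When $x_s$ is sent, $U_{h(s)}^{\mathsf T}Y$ has law $W_{u_s}$. Under any admissible word, $\mathcal F$ has probability $p'+o(1)$, so $\mathcal F'$ has probability $\beta+o(1)$. The set $\mathcal F'$ is disjoint from every $\mathcal S_h$. By \eqref{inner} and \eqref{outer}, an admissible word is therefore accepted by its own decoder with probability at least
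\[
\beta+1-p'-o(1)=1-\varepsilon+\eta-o(1).
\]

Now suppose that $\mathbf u'$ is sent and $\mathbf u$ is tested, both admissible. Call the seed $s$ \emph{shared} if $u'_s=u_t$ for some $t$ in the group of $s$. Outside $\mathcal F'$ and the event counted by $\omega(\mathbf u')$, acceptance requires that $Y\in\mathcal S_{h(s)}$ and that $U_{h(s)}^{\mathsf T}Y\in\mathcal T_{u_t}$ for some $t$ in the group of $s$. For a shared seed this has probability at most $1-p'+o(1)$, by \eqref{outer}. For any other seed it has probability at most $1/E$, by \eqref{inner} and \eqref{eqspread}. Hence, if fewer than $K=\lceil\theta'M\rceil$ seeds are shared, the type-II error is at most
\[
\beta+\theta'(1-p')+o(1)=\delta-\eta+o(1).
\]

\step4 We select the messages. A good word has distinct entries in each group, so the number of shared seeds is symmetric in the two words. A given word shares at least $K$ seeds with at most $\binom MKM_2^Kq^{M-K}$ words, itself included. For large $n$, greedy selection among the admissible words thus gives an $(n,N,\varepsilon,\delta)$-ID code with
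\[
N\ge2^{-2M-1}(q/M_2)^K .
\]
Since $M\le K/\theta'$ and $\log M_2=o(n)$, \eqref{q} yields
\[
\log N\ge(1-2^{-k}-o(1))\,\lceil\theta'M\rceil\,\frac n2\log E .
\]
As $\theta'\uparrow\theta$, the ratio $\lceil\theta'M\rceil/\lceil\theta M\rceil$ tends to one uniformly in $M$. This is clear for large $M$, and follows from left-continuity of the ceiling for the finitely many others. Letting $\theta'\uparrow\theta$ and $k\to\infty$ proves the lower bound in \eqref{main}.\hfill$\square$

\bigskip
\noindent\emph{Proof of converse.} We show that a message is essentially determined by a fraction $\theta$ of its codewords. Fix $\theta'\in(\theta,1)$ and put $K=\lfloor\theta'M\rfloor+1$, so that $\theta'M<K\le M$. Let $\zeta>0$ be a small constant, to be chosen below.

\step1 Take any code whose encoders have at most $M$ atoms. Append a coordinate, ignored by the decoders, that brings every codeword to energy exactly $E$. By the usual volume argument, this sphere in $\R^{n+1}$ has a $\zeta$-net of $q=\lfloor(3\sqrt E/\zeta)^{n+1}\rfloor$ points. Since $\log M=O(n)$, for large $n$ we have
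\begin{equation}\label{net}
q\ge M,\qquad \log q=(1+o(1))\frac n2\log E .
\end{equation}
Move each codeword to a nearest point of the net. For every set $\mathcal D$ we have $|W_x(\mathcal D)-W_{x'}(\mathcal D)|\le\|x-x'\|$. The resulting code $(Q_i,\mathcal D_i)$ therefore has errors at most $\varepsilon+\zeta$ and $\delta+\zeta$, and its encoders still have at most $M$ atoms.

\step2 Suppose that $p\le\varepsilon$, so that $\theta=\delta/(1-\varepsilon)$. Choose $\zeta$ with $\theta'(1-\varepsilon-\zeta)-\zeta>\delta+\zeta$. Restrict $Q_i$ to the $K$ atoms with the largest values of $Q_i(x)W_x(\mathcal D_i)$, or to all its atoms if there are fewer, and round down to a $K$-sketch $\mu_i$. If $\mu_i=\mu_j$ for some $i\ne j$, then $Q_j\ge\mu_i$, and so
\[
Q_jW(\mathcal D_i)\ge\mu_iW(\mathcal D_i)\ge\frac KM(1-\varepsilon-\zeta)-\zeta>\delta+\zeta .
\]
This is impossible. The sketches are therefore distinct, and \eqref{sketch} and \eqref{net} give
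\begin{equation}\label{upper}
\log N\le(1+o(1))\,K\,\frac n2\log E .
\end{equation}

\step3 For the remaining case we need the information density. Let $P'=E/(n+1)$ and $Q_Y=\mathcal N(0,(1+P')I_{n+1})$. For $\|x\|^2=E$ and $Y=x+Z$,
\[
\log\frac{dW_x}{dQ_Y}(Y)=\frac{n+1}2\log(1+P')+\frac{2\ip xZ+P'(n+1-\|Z\|^2)}{2(1+P')}.
\]
The law of this variable does not depend on $x$. Its mean is $c(E)+O(1)$, its variance is $(1+o(1))\sigma^2$, and it is asymptotically normal. In the notation of Lemma~\ref{soft}, for every real $t$,
\begin{equation}\label{clt}
\gamma=c(E)+(t+o(1))\sigma\quad\Longrightarrow\quad W^0_x(\R^{n+1})\to\Phi(t).
\end{equation}

\step4 Suppose that $\varepsilon<p<\varepsilon+\delta$, so that $(1-\theta)(1-p)=1-\varepsilon-\delta$. Choose $\zeta$ with
\[
(1-\theta'+\zeta)(1-p)<1-\varepsilon-\delta-2\zeta .
\]
This time let $\mu_i$ be the $K$-sketch obtained from the $K$ heaviest atoms of $Q_i$. The remainder $\nu_i=Q_i-\mu_i$ has mass at most $1-\theta'+\zeta$.

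Apply Lemma~\ref{soft} to $\nu_i$ with $\gamma=\log M-2\sqrt\sigma$ and $M'=\lceil Me^{-\sqrt\sigma}\rceil=o(M)$. This gives an approximation $\tilde\nu_i$ with error $o(1)$. By \eqref{clt}, $W_x-W_x^0$ has mass $1-p+o(1)$. If $(\mu_i,\tilde\nu_i)=(\mu_j,\tilde\nu_j)$ for some $i\ne j$, then
\begin{align}
1-\varepsilon-\delta-2\zeta&\le(\nu_i-\nu_j)W(\mathcal D_i)\nonumber\\
&\le\|\nu_i(W-W^0)\|_1+\|(\nu_i-\nu_j)W^0\|_1\label{tv}\\
&\le(1-\theta'+\zeta)(1-p)+o(1),\nonumber
\end{align}
which is false for large $n$. So the pairs are distinct. There are at most $(q+1)^{M'}$ choices of $\tilde\nu_i$, and $M'=o(K)$. Hence \eqref{upper} holds in this case too.

As $\theta'\downarrow\theta$, the ratio $(\lfloor\theta'M\rfloor+1)/(\lfloor\theta M\rfloor+1)$ tends to one uniformly in $M$, by the argument used above and right-continuity of the floor. This completes the proof of Theorem~\ref{th1}.\hfill$\square$

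\bigskip
\noindent\emph{Proof of Theorem~\ref{th2}.} Let $\Phi(t)<\varepsilon+\delta$. For large $n$ we may use $\lfloor e^{c(E)+t\sigma}\rfloor\le M$ codewords per message. Theorem~\ref{th1} then gives $\log\log N^*_M\ge c(E)+t\sigma+\log n-o(\sigma)$.

Now let $\Phi(t)>\varepsilon+\delta$, and choose $\zeta$ with $\Phi(t)>\varepsilon+\delta+2\zeta$. The upper bound is the Gaussian form of the converse in \cite{Wa}. Quantize arbitrary encoders as in Step~1 of the converse. Apply Lemma~\ref{soft} to $\nu_i=Q_i$ with $\gamma=c(E)+t\sigma$ and $M'=\lceil e^{\gamma+\sqrt\sigma}\rceil$. If $\tilde\nu_i=\tilde\nu_j$ for some $i\ne j$, then \eqref{clt} and \eqref{tv} give $1-\varepsilon-\delta-2\zeta\le1-\Phi(t)+o(1)$, a contradiction. Thus $N\le(q+1)^{M'}$, and $\log\log N\le c(E)+t\sigma+\log n+o(\sigma)$. Let $t\to\Phi^{-1}(\varepsilon+\delta)$ in both bounds.\hfill$\square$

\section{Discrete Memoryless Channels}
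Over a DMC each codeword contributes order $n$ to the message length, and the contribution depends on the rate of the randomness. Let $W$ have finite input alphabet $\mathcal X$, finite output alphabet, and capacity $C>0$. Merging input letters with equal rows does not change $N^*_M$, so we assume that the rows are distinct. For a word $x\in\mathcal X^n$, we write $W_x$ for the product output law. Define
\[
\bar H(\rho)=\max\{H(P_X):\ I(P_X,W)\ge\rho\}.
\]
This function is concave on $(-\infty,C]$, and hence continuous on $(-\infty,C)$.

\begin{theorem}\label{th3}
Let $W$ be a DMC with distinct rows, and fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. If $M\to\infty$ and $\frac1n\log M\to\rho\in[0,C)$, then
\[
\lim_{n\to\infty}\frac{\log N_M^*(\varepsilon,\delta)}{nM}=\frac{\delta}{1-\varepsilon}\,\big(\bar H(\rho)-\rho\big).
\]
\end{theorem}

At $\rho=0$ the last factor is $\log|\mathcal X|$, the deterministic identification capacity \cite{AC,SPBD}. As $\rho\uparrow C$ it tends to the largest value of $H(X|Y)$ over the capacity-achieving inputs.

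\bigskip
\noindent\emph{Proof of achievability.} Choose $P_X$ with $I(P_X,W)>\rho$ and $H(P_X)$ as close to $\bar H(\rho)$ as desired. Let $\mathcal B\subset\mathcal X^n$ be a type class whose type tends to $P_X$. Fix a small $\eta>0$, and call two words \emph{close} if their Hamming distance is at most $\eta n$. Let $\mathcal T_x$ be the set of $y$ for which the joint type of $(x,y)$ is within $\ell^1$ distance $\xi$ of $P_X\times W$. For small enough $\xi>0$ there is $\kappa>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] $W_x(\mathcal T_x)=1-o(1)$ for $x\in\mathcal B$.
\item[(b)] For each $y$, a uniform $x\in\mathcal B$ satisfies $y\in\mathcal T_x$ with probability at most $e^{-n(\rho+2\kappa)}$.
\item[(c)] $W_{x'}(\mathcal T_x)\le e^{-\kappa n}$ if $x,x'\in\mathcal B$ are not close.
\end{enumerate}
Here (a) is the law of large numbers, and (b) follows from the method of types and continuity of mutual information.

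For (c), regard the rows of $W$ as Euclidean vectors, and let $X,X'$ both have law $P_X$. If $\mathbb E[W_{X'}\mid X]=W_X$, then
\[
\mathbb E\|W_{X'}-W_X\|^2=\mathbb E\|W_{X'}\|^2-\mathbb E\|W_X\|^2=0,
\]
so $X=X'$ almost surely. By compactness, if $x$ and $x'$ are not close and $Y$ has law $W_{x'}$, the expected joint type of $(x,Y)$ is at distance more than $2\xi$ from $P_X\times W$, provided that $\xi$ is small and $n$ is large. Hoeffding's inequality gives (c).

Fix a dummy word $x_0\in\mathcal B$ and let $m=M-1$. Call $(x_1,\dots,x_m)\in\mathcal B^m$ good if no entry is close to $x_0$ and
\[
\sum_{s=1}^m\min\{W_{x'}(\mathcal T_{x_s}),e^{-\kappa n}\}\le n^2e^{-\kappa n}\qquad\text{for all }x'\in\mathcal X^n .
\]
By (b) and the argument for \eqref{chernoff}, a uniform tuple violates this inequality with probability at most $|\mathcal X|^ne^{1-n^2}$. A uniform element of $\mathcal B$ is close to one of $m$ given words with probability at most
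\[
\pi=m\,e^{n(h(\eta)+\eta\log|\mathcal X|)}/|\mathcal B|,
\]
where $h$ is the binary entropy function. The same number bounds the probability that some entry of a uniform tuple is close to $x_0$. Since $H(P_X)>\rho$, we have $\pi\to0$ for small $\eta$. So at least half of all tuples are good.

The encoder of a good tuple sends $x_0$ with probability $\varepsilon-\eta$, and a uniformly chosen entry otherwise. Its decoding region is $\bigcup_{s=1}^m\mathcal T_{x_s}$. By (a), the type-I error is at most $\varepsilon$ for large $n$. By (c) and goodness, a word of $\mathcal B$ that is close to no entry is accepted with probability $o(1)$. Put $\theta'=(\delta-\eta)/(1-\varepsilon+\eta)$ and $K=\lceil\theta'm\rceil$. If fewer than $K$ entries of the sent tuple are close to entries of the tested tuple, the type-II error is at most $\delta-\eta+o(1)$.

For a given tested tuple, this condition fails for at most a fraction $2^m\pi^K$ of all tuples, itself included. A directed graph with out-degrees at most $D$ has an independent set containing at least a fraction $1/(2D+1)$ of its vertices. Hence there is a code with $N\ge2^{-m}\pi^{-K}/6$, and
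\[
\liminf\frac{\log N}{nM}\ge\theta'\big(H(P_X)-\rho-h(\eta)-\eta\log|\mathcal X|\big).
\]
Let $\eta\to0$, and then $H(P_X)\to\bar H(\rho)$.\hfill$\square$

\bigskip
\noindent\emph{Proof of converse.} Fix $\theta'\in(\delta/(1-\varepsilon),1)$, put $K=\lfloor\theta'M\rfloor+1$, and choose $\zeta>0$ with $\theta'(1-\varepsilon)-\zeta>\delta$. Fix a small $\eta>0$, with $3\eta<\rho$ if $\rho>0$. Call a word \emph{high} if its type $P_x$ satisfies $I(P_x,W)\ge\rho-3\eta$, and \emph{low} otherwise. Since $\rho<C$, the number $q$ of high words satisfies $M\le q\le e^{n(\bar H(\rho-3\eta)+o(1))}$.

Let $\nu_i$ be the restriction of $Q_i$ to the low words. If $\rho=0$, there are no low words and we put $\tilde\nu_i=0$. Otherwise apply Lemma~\ref{soft} with $\gamma=n(\rho-2\eta)$, with $M'=\lceil e^{n(\rho-\eta)}\rceil=o(M)$, and with $Q_Y$ the uniform mixture of the laws $(P_xW)^{\otimes n}$ over all types. Under $W_x$, the log-likelihood ratio to $(P_xW)^{\otimes n}$ has mean $nI(P_x,W)$ and is a sum of $n$ independent terms of size $O(\log n)$. By Chebyshev's inequality, $W^0_x$ has mass $1-o(1)$ uniformly over the low words. In either case, $\tilde\nu_i$ takes $e^{o(nM)}$ values, and $\tilde\nu_i=\tilde\nu_j$ implies $\|\nu_iW-\nu_jW\|_1=o(1)$.

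Let $\mu_i$ be the $K$-sketch obtained from the $K$ high atoms with the largest values of $Q_i(x)W_x(\mathcal D_i)$. If $(\mu_i,\tilde\nu_i)=(\mu_j,\tilde\nu_j)$ for some $i\ne j$, then for large $n$
\[
Q_jW(\mathcal D_i)\ge\mu_iW(\mathcal D_i)+\nu_iW(\mathcal D_i)-o(1)\ge\frac KM(1-\varepsilon)-\zeta-o(1)>\delta .
\]
So the pairs are distinct, and \eqref{sketch} gives
\[
\log N\le K\log\frac{eq}K+o(nM)\le nM\big(\theta'(\bar H(\rho-3\eta)-\rho)+o(1)\big).
\]
Let $\eta\to0$ and $\theta'\to\delta/(1-\varepsilon)$.\hfill$\square$

\section{Conclusion}
For fixed error probabilities and $p<\varepsilon+\delta$, randomizing over $M\to\infty$ codewords multiplies the deterministic message length $\frac n2\log E$ of the AWGN channel by $(1+o(1))\theta M$. The factor $\theta$ is constant up to $p=\varepsilon$ and falls to zero at $p=\varepsilon+\delta$, which locates the second-order identification capacity. For DMCs and randomness rates $\rho$ below capacity, the same law holds with $n(\bar H(\rho)-\rho)$ in place of $\frac n2\log E$.

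Three cases are not settled here. For $p\ge\varepsilon+\delta$ we determine only $\log\log N$, up to $o(\sqrt E)$. For fixed $M$ with $\theta M$ an integer, the two coefficients in \eqref{main} differ by one. For DMCs, Theorem~\ref{th3} does not cover the second-order window around the capacity.

\end{document}
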